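\documentclass[reqno]{amsart}
\usepackage{amssymb}
\usepackage{hyperref}

\def\N{{\mathbb{N}}}
\def\R{{\mathbb{R}}}
\def\Z{{\mathbb{Z}}}
\DeclareMathOperator{\dist}{dist}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}

\begin{document}
\title[Everywhere differentiable mappings]{On the Lyusternik theorem and the minimax multiplier rule for everywhere differentiable mappings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We remove the continuity of the differential from three classical theorems, for mappings which are Fr\'echet-differentiable at every point of an open subset of a Banach space. When the linearized constraints are solvable with a uniform bound, a system of equalities and inequalities has a solution which obeys Lyusternik's estimate and depends continuously on the starting point and on the right-hand side. On a closed feasible set with a locally uniform Mangasarian-Fromovitz condition, every finite minimax value is approached by feasible points which satisfy the Karush-Kuhn-Tucker conditions up to an arbitrarily small error. In finite dimension, a level set near which the differential is uniformly onto is a topological manifold, provided that its dimension is not 3 or 4. These results come from a deformation theorem which is proved without pseudo-gradient fields.
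\end{abstract}
\maketitle
M.S.C. 2020: 90C30, 49K27, 47J07, 58E05, 26B10.

\section{Introduction}
We study constraints and multiplier rules when the data are differentiable everywhere, with differentials which may be discontinuous and locally unbounded.
\vskip1mm
Let $X$ and $Z$ be real Banach spaces and let $\Omega$ be an open subset of $X$. The functions $\phi, g_1, \dots, g_m : \Omega \to \R$ and the mapping $h : \Omega \to Z$ define the problem
\[
({\mathcal M})
\left\{
\begin{array}{rl}
{\rm Maximize} & \phi(x)\\
{\rm subject\ to}& x \in \Omega,\\
& g_i(x) \geq 0 \quad (1 \leq i \leq m),\\
& h(x) = 0.
\end{array}
\right.
\]
Its constraints are a particular case of the system
\[
({\mathcal S}_y) \qquad x \in \Omega, \quad G(x) \in y + C,
\]
where $G$ maps $\Omega$ into a Banach space $Y$ and $C \subset Y$ is a closed convex cone.
\vskip1mm
Blot \cite{Bl} distinguishes two ways to leave the continuously differentiable setting: through locally Lipschitzian data, and through data which are merely differentiable. Along the second way, in finite dimension, Halkin \cite{Ha} and Blot obtain the multiplier rule at a solution of $({\mathcal M})$; see \cite{BB}, \cite{BL} for later developments. Their tool is Halkin's implicit function, which is only known to be continuous at one point. This is enough to test a maximizer. The classical theory goes much further. It solves the constraints continuously, it shows that they define a manifold, and it produces multipliers at minimax levels. We show that these three results also extend along the second way.
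\vskip1mm
Precisely, let the data be Fr\'echet-differentiable at each point of $\Omega$.
\begin{enumerate}
\item[(1)] If the linearizations of $({\mathcal S}_y)$ are solvable with a bound $a$ which does not depend on the point, then, for each $b > a$, every sufficiently good approximate solution $x$ can be corrected into an exact solution, \emph{continuously in $(x,y)$}, by a displacement of at most $b$ times the residual (Theorem \ref{th32}).
\item[(2)] If the feasible set of $({\mathcal M})$ is closed and the active constraints satisfy this condition locally, then each finite minimax value of $\phi$ is approached by feasible points where the Karush-Kuhn-Tucker equation holds up to an arbitrarily small error (Theorem \ref{th33}). In particular, the mountain pass geometry yields a Palais-Smale sequence for every Fr\'echet-differentiable function on a Banach space.
\item[(3)] If $X = \R^n$, $Z = \R^q$, and $h$ satisfies the condition near each of its zeros, then $h^{-1}(0)$ is a topological manifold when $n - q \notin \{3,4\}$ (Theorem \ref{th34}). In the two remaining dimensions we only obtain a homology manifold whose product with $\R^2$ is a manifold.
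\end{enumerate}
\vskip1mm
For continuously or strictly differentiable mappings, the estimate in (1) goes back to Lyusternik, Graves and Robinson \cite{Ro}, and the continuous solutions go back to Bartle and Graves \cite{BG}; see also \cite{Do}, \cite{DR}. Locally Lipschitzian equations in finite dimension are treated in \cite{AIZ}, under Clarke's nondegeneracy condition. For continuous G\^ateaux-differentiable mappings with uniformly surjective differentials, the variational principle gives a solution with the estimate, but not its continuity \cite{Ek}, \cite{Io}. Ekeland and S\'er\'e \cite{ES} obtain the continuity by assuming in addition that an approximate solution of the linearized equation at one point remains one at the neighboring points. For everywhere differentiable mappings of $\R^n$ into $\R^n$ with invertible differentials, the inverse function theorem is known \cite{Ce}, \cite{SR}. It does not settle the case of fewer equations than unknowns, since no fixed minor of the Jacobian matrix need stay different from zero near a given point. Indeed Elekes \cite{El} has shown that a level set of a differentiable function on $\R^2$ without critical points can branch.
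\vskip1mm
The minimax principle (2) is classical for $C^1$ data \cite{Pa}, \cite{AR}. Versions exist for G\^ateaux differentials which are continuous from the norm topology to the weak-star topology \cite{GP}, and for locally Lipschitzian functions in terms of the Clarke gradient \cite{Ch}. The metric theory of \cite{DM}, \cite{CDM}, \cite{Ka}, \cite{IS} applies to all continuous functions. It provides points where the weak slope is small, and the differential need not be small at such a point.
\vskip1mm
The usual constructions of continuous solutions and of pseudo-gradient fields rest on one fact: a direction which is good at a point is still good nearby, so that directions can be glued by a partition of unity. This fact is false in our setting. We use instead that a differentiable function is almost convex on the small balls centered at a given point. Once $(k-1)$-dimensional families of points can be pushed down, this convexity permits us to fill in spheres, and then to push down $k$-dimensional families. The induction gives a deformation theorem (Theorem \ref{th31}), from which (1), (2) and (3) follow.
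\vskip1mm
Section 2 fixes the notation and recalls the topological results that we use. Section 3 contains the statements, and two examples on the role of the assumptions. The four theorems are proved in Sections 4 to 7.

\section{Notation and recall}
The open and closed balls are denoted by $B(x,\rho)$ and $B[x,\rho]$, and the distance to the empty set is $+\infty$. A mapping is \emph{differentiable on $\Omega$} when it is Fr\'echet-differentiable at every point of $\Omega$. It is then continuous.

\begin{definition}\label{def21}
Let $G : \Omega \to Y$ be differentiable on $\Omega$, let $C \subset Y$ be a nonempty closed convex cone, and let $a > 0$. We call $G$ \emph{$a$-regular on $\Omega$ with respect to $C$} when, for all $x \in \Omega$ and $w \in Y$, there exists $v \in X$ such that
\[
DG(x).v \in w + C, \qquad \Vert v \Vert \leq a \Vert w \Vert .
\]
\end{definition}

For $C = \{0\}$ this says that the differentials are uniformly onto. In Euclidean spaces it then means that $|DG(x)^T \mu| \geq |\mu|/a$ for all $x$ and $\mu$.
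\vskip1mm
Let $V$ be a subset of $X$ and let $f : V \to \R$ be continuous. We set
\[
d_V(x) := \dist(x, \overline{V} \setminus V).
\]
The set $V$ contains every point of $\overline V$ whose distance to $x$ is less than $d_V(x)$. The \emph{slope} of $f$ at $x \in V$, in the sense of \cite{DMT}, is
\[
|\nabla f|(x) := \limsup_{z \to x,\; z \in V \setminus \{x\}} \frac{\max\{f(x) - f(z), 0\}}{\Vert x - z \Vert},
\]
with the value $0$ at an isolated point. When $V$ is open and $f$ is differentiable, it is equal to $\Vert Df(x) \Vert$.

\begin{definition}\label{def22}
The pair $(V,f)$ is \emph{convex to first order at $x \in V$} when there exist an open neighborhood $O_x$ of $x$ in $X$ and a continuous mapping $r_x : O_x \to V$, equal to the identity on $V \cap O_x$, with the following property. For each $\epsilon > 0$, for all sufficiently small $\rho > 0$, and for every convex combination $w = \sum_j t_j w_j$ of points $w_j \in V \cap B[x,\rho]$,
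\[
\Vert r_x(w) - w \Vert \leq \epsilon \rho, \qquad f(r_x(w)) \leq \sum_j t_j f(w_j) + \epsilon \rho .
\]
\end{definition}

This property passes to the relatively open subsets of $V$ which contain $x$. When $V$ is open, it holds with the identity as $r_x$ as soon as $f(z) = f_x(z) + o(\Vert z - x \Vert)$ for some convex function $f_x$. In particular it holds when $f$ is Fr\'echet-differentiable at $x$.
\vskip1mm
Simplicial complexes carry the weak topology, and simplices are closed. We write ANR for absolute neighborhood retract for metric spaces. The following facts, due mainly to Dugundji and Hanner, are proved in (\cite{Hu}, Chapters II--IV).

\begin{theorem}\label{th23}
\begin{enumerate}
\item[(a)] Banach spaces are ANRs, and so are the open subsets and the retracts of an ANR. A metric space in which each point has an open neighborhood which is an ANR is itself an ANR.
\item[(b)] An ANR which is closed in a metric space is a retract of an open subset of this space.
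\item[(c)] For every open cover of an ANR $D$, there exist a simplicial complex $N$ and continuous mappings $\kappa : D \to N$, $\nu : N \to D$ such that, for each $z \in D$, some member of the cover contains both $z$ and $\nu(\kappa(z))$.
\end{enumerate}
\end{theorem}

The second tool is used only in Section 7. A \emph{homology $k$-manifold} is here a locally compact subset $M$ of a Euclidean space which is an ANR and satisfies $H_*(M, M \setminus \{x\}; \Z) \cong H_*(\R^k, \R^k \setminus \{0\}; \Z)$ for all $x \in M$. It has the \emph{disjoint disks property} when any two continuous mappings of the closed $2$-disk into $M$ can be uniformly approximated by continuous mappings with disjoint images.

\begin{theorem}\label{th24}
A homology $k$-manifold $M$ is a topological $k$-manifold in each of the following cases.
\begin{enumerate}
\item[(i)] $k \leq 2$.
\item[(ii)] $k \geq 5$, $M$ has the disjoint disks property, and each component of $M$ contains a nonempty open set which is a topological $k$-manifold.
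\end{enumerate}
\end{theorem}

Case (i) is classical \cite{Wi}. Case (ii) combines the resolution theorem of Quinn \cite{Qu} with the approximation theorem of Edwards \cite{Ed}, \cite{Da}.

\section{The main results}
We begin with the deformation theorem.

\begin{theorem}\label{th31}
Let $V$ be a subset of a Banach space $X$, let $f : V \to \R$ be continuous, and let $0 < c < \alpha$. Suppose that, at every $x \in V$,
\begin{enumerate}
\item[(i)] $(V,f)$ is convex to first order,
\item[(ii)] $|\nabla f|(x) \geq \alpha$.
\end{enumerate}
Then $d_V > 0$ on $V$, and there exists a continuous mapping $H$ from the set $\{ (x,t) : x \in V,\ 0 \leq t < d_V(x) \}$ into $V$ such that, on this set,
\begin{enumerate}
\item[(a)] $\Vert H(x,t) - x \Vert \leq t$,
\item[(b)] $f(H(x,t)) \leq f(x) - ct$.
\end{enumerate}
\end{theorem}

Our result on the systems $({\mathcal S}_y)$ is the following one.

\begin{theorem}\label{th32}
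Let $X$, $Y$ be Banach spaces, let $\Omega \subset X$ be open, let $C \subset Y$ be a nonempty closed convex cone, and let $0 < a < b$. Suppose that
\begin{enumerate}
\item[(i)] $G : \Omega \to Y$ is differentiable on $\Omega$,
\item[(ii)] $G$ is $a$-regular on $\Omega$ with respect to $C$.
\end{enumerate}
Set $W := \{ (x,y) \in \Omega \times Y : b \dist(G(x) - y, C) < \dist(x, X \setminus \Omega) \}$. Then there exists a continuous mapping $\Psi : W \to \Omega$ such that, for all $(x,y) \in W$,
\begin{enumerate}
\item[(a)] $G(\Psi(x,y)) \in y + C$,
\item[(b)] $\Vert \Psi(x,y) - x \Vert \leq b \dist(G(x) - y, C)$.
\end{enumerate}
\end{theorem}

We turn to $({\mathcal M})$, whose feasible set is denoted by ${\mathcal F}$. For $x \in {\mathcal F}$ we set
\[
I(x) := \{ i : g_i(x) = 0 \}, \quad G_x := ((g_i)_{i \in I(x)}, h), \quad C_x := \R_+^{I(x)} \times \{0\} \subset \R^{I(x)} \times Z .
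\]

\begin{theorem}\label{th33}
Let ${\mathcal K}$ be a nonempty family of nonempty compact subsets of ${\mathcal F}$. Suppose that
\begin{enumerate}
\item[(i)] $\phi$, $g_1, \dots, g_m$ and $h$ are differentiable on $\Omega$, and ${\mathcal F}$ is closed in $X$,
\item[(ii)] each $x \in {\mathcal F}$ has an open neighborhood on which $G_x$ is $a$-regular with respect to $C_x$, for some $a > 0$ which may depend on $x$,
\item[(iii)] $\ell := \sup_{K \in {\mathcal K}} \min_{K} \phi$ is finite,
\item[(iv)] for some $\epsilon_0 > 0$, we have $T(K) \in {\mathcal K}$ whenever $K \in {\mathcal K}$ and $T : {\mathcal F} \to {\mathcal F}$ is joined to the identity by a homotopy in ${\mathcal F}$ which fixes the points where $|\phi - \ell| \geq \epsilon_0$.
\end{enumerate}
Then, for every $\epsilon > 0$, there exist $x \in {\mathcal F}$, $\lambda^1, \dots, \lambda^m \in \R_+$ and $\mu \in Z^*$ such that
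\begin{enumerate}
\item[(a)] $|\phi(x) - \ell| < \epsilon$,
\item[(b)] $\lambda^i g_i(x) = 0$ for all $i \in \{1, \dots, m\}$,
\item[(c)] $\Vert D\phi(x) + \sum_{1 \leq i \leq m} \lambda^i Dg_i(x) + \mu \circ Dh(x) \Vert \leq \epsilon$.
\end{enumerate}
\end{theorem}

The last result describes the set defined by the equality constraints.

\begin{theorem}\label{th34}
Let $\Omega \subset \R^n$ be open, let $h : \Omega \to \R^q$, and set $M := h^{-1}(0)$, $k := n - q$. Suppose that $M \neq \emptyset$ and that
\begin{enumerate}
\item[(i)] $h$ is differentiable on $\Omega$,
\item[(ii)] each point of $M$ has an open neighborhood on which $h$ is $a$-regular with respect to $\{0\}$, for some $a > 0$.
\end{enumerate}
Then the following assertions hold.
\begin{enumerate}
\item[(a)] $M$ is a homology $k$-manifold, and a dense open subset of $M$ is a topological $k$-manifold.
\item[(b)] If $k \notin \{3,4\}$, then $M$ is a topological $k$-manifold.
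\item[(c)] If $k \in \{3,4\}$, then $M \times \R^2$ is a topological manifold.
\end{enumerate}
\end{theorem}

\begin{remark}
Take $C = \{0\}$ in Theorem \ref{th32}, and let $G(\hat{x}) = 0$. Then $\Psi(\hat{x}, \cdot)$ is a continuous local right inverse of $G$, and it is global when $\Omega = X$. For small $u \in {\rm Ker}\, DG(\hat{x})$, the point $\Psi(\hat{x} + u, 0) = \hat{x} + u + o(\Vert u \Vert)$ is a zero of $G$. Such a family of zeros is what Halkin's theorem provides in \cite{Bl}. Under our stronger assumptions it is continuous in $u$, the spaces may be infinite-dimensional, and the kernel need not be complemented.

In this case the regularity assumption is also necessary. If $\Psi$ exists, the vectors $v_t := (\Psi(x, G(x) + tw) - x)/t$ satisfy $\Vert v_t \Vert \leq b \Vert w \Vert$ and $DG(x).v_t \to w$ as $t \downarrow 0$. The iteration in the proof of Banach's open mapping theorem then shows that $G$ is $a'$-regular for all $a' > b$.
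\end{remark}

\begin{remark}
For $C^1$ data, assumption (ii) of Theorem \ref{th33} reduces to the Mangasarian-Fromovitz condition at the feasible points, because this condition is stable under small perturbations of the differentials \cite{Ro}. Assumption (iv) holds for the family of the compact sets of Lusternik-Schnirelmann category at least $j$ in ${\mathcal F}$. It also holds for the images of the paths of ${\mathcal F}$ which join two points where $\phi > \ell$; this is the mountain pass geometry for $-\phi$.
\end{remark}

\begin{remark}
The weak slope $|df|(x)$ of \cite{DM} is the supremum of the $c \geq 0$ for which a continuous $H$ satisfying (a) and (b) of Theorem \ref{th31} exists near $(x,0)$. It is lower semicontinuous and at most equal to $|\nabla f|(x)$. Applying Theorem \ref{th31} to small open balls, we find that every function which is differentiable on an open subset of a Banach space satisfies
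\[
|df|(x) = \lim_{\rho \downarrow 0} \; \inf_{z \in B(x,\rho)} \Vert Df(z) \Vert .
\]
The results of the metric critical point theory thus become statements on the differential.
\end{remark}

In contrast with the multiplier rule of \cite{Bl} for inequality constraints, Theorem \ref{th32} does not allow G\^ateaux-differentiability, even at a single point.

\begin{example}
Let $\chi : \R \to [0,1]$ be smooth and nondecreasing, with $\chi = 0$ on $(-\infty, 1]$ and $\chi = 1$ on $[2, +\infty)$. On the open unit disk, set $G(0) := 0$ and
\[
G(\rho e^{i\theta}) := \rho e^{i(\theta + 2\pi \chi(\theta/\rho))} \qquad (0 < \rho < 1,\ 0 \leq \theta < 2\pi).
\]
This mapping is continuous, and smooth away from $0$. It is the identity outside the cusp $\{ \rho < \theta < 2\rho \}$, so its G\^ateaux differential at $0$ is the identity. Elsewhere, in the polar orthonormal frames, its differential has the rows $(1,0)$ and $(-\theta s, 1 + s)$, where $s := 2\pi \chi'(\theta/\rho)/\rho \geq 0$. The inverses of these matrices are uniformly bounded. But $G$ maps each circle centered at $0$ onto itself with degree $2$, so it has no continuous right inverse near $0$.
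\end{example}

The second example shows that pointwise surjectivity is not sufficient in Theorem \ref{th34}, as is known from \cite{El}, and that the error $\epsilon$ cannot be removed from Theorem \ref{th33}.

\begin{example}
On $\R^2$, set $h(0,0) := 0$ and $h(x,y) := y (y^2 - x^4)/(y^2 + x^4)$. Since $|h(x,y) - y| \leq x^2$, the function $h$ is differentiable everywhere, with gradient $(0,1)$ at the origin. The identity $x \partial_x h + 2y \partial_y h = 2h$ excludes critical points outside $h^{-1}(0)$. This set is the union of the three curves $y = 0$, $y = \pm x^2$, on which $|\partial_y h| = 1$. So $h$ has no critical point, and $h^{-1}(0)$ is not a manifold.

Now take $\phi := h$, without constraints, and the paths which join $(0,1)$ to $(1,-1/2)$. These points lie in different components of $\{ \phi > 0 \}$, and they are joined through the origin in $\{ \phi \geq 0 \}$. Hence Theorem \ref{th33} applies with $\ell = 0$, and this value is attained by a path, although $D\phi$ never vanishes.
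\end{example}

\section{Proof of Theorem \ref{th31}}
Dividing $f$ by $\alpha$, we may suppose that $\alpha = 1$. We write $d := d_V$. The proof has five steps.

\subsection{First step: two assertions on finite-dimensional families.}
For $x \in V$, the set $V \cap O_x$ is a retract of the open set $r_x^{-1}(O_x)$. Hence it is an ANR, and it is closed in this open set. Therefore $V$ is locally closed, which means that $\overline{V} \setminus V$ is closed and that $d > 0$ on $V$. By Theorem \ref{th23}, $V$ is an ANR and there exists a retraction $r : O \to V$ defined on an open subset $O \supset V$ of $X$.

For $k \geq 0$ we consider the two following assertions. In both of them $P$ denotes a compact polyhedron of dimension at most $k$.
\vskip2mm
\noindent $(A_k)$ \emph{For all $c \in (0,1)$ and $e > 0$, there exists $\beta : V \to (0,+\infty)$, locally bounded away from $0$, with the following property. For every $P$ and every continuous $\xi : P \to V$, there exists a continuous $\eta : P \to V$ such that, for all $p \in P$,
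\begin{equation}\label{eq41}
f(\eta(p)) + c \Vert \eta(p) - \xi(p) \Vert \leq f(\xi(p)) - \beta(\xi(p)),
\end{equation}
the segment $[\xi(p), \eta(p)]$ lies in $O$, and the oscillations of $r$ and of $f \circ r$ on this segment are at most $e$.}
\vskip2mm
\noindent $(B_k)$ \emph{For all $c \in (0,1)$ and $e > 0$, for every $P$, and for all continuous $\xi : P \to V$ and $u : P \to \R_+$ with $u < d \circ \xi$, there exists a continuous $\zeta : P \times [0,1] \to V$ such that
\begin{equation}\label{eq42}
\Vert \zeta(p,t) - \xi(p) \Vert \leq t u(p) + e, \qquad f(\zeta(p,t)) \leq f(\xi(p)) - c t u(p) + e,
\end{equation}
and such that $\zeta(p,t) = \xi(p)$ whenever $t u(p) = 0$.}
\vskip2mm
It is essential that the function $\beta$ in $(A_k)$ does not depend on $\xi$.

\subsection{Second step: $(A_k)$ implies $(B_k)$.}
Starting from $\xi_0 := \xi$, we apply $(A_k)$ repeatedly, with the same $\beta$, to obtain $\xi_{n+1}$ from $\xi_n$. The functions $a_n := (f \circ \xi - f \circ \xi_n)/c$ are continuous on $P$, $a_0 = 0$, and (\ref{eq41}) gives
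\[
a_{n+1}(p) - a_n(p) \geq \Vert \xi_{n+1}(p) - \xi_n(p) \Vert + \beta(\xi_n(p))/c .
\]
Suppose that, for some $p$, we have $a_n(p) \leq u(p)$ for all $n$. Then $\xi_n(p)$ converges to a point at distance at most $u(p) < d(\xi(p))$ from $\xi(p)$, hence to a point of $V$, while $\beta(\xi_n(p)) \to 0$. This is impossible. So the increasing open sets $\{ a_n > u \}$ cover $P$, and one of them is equal to $P$.

When $t u(p) = (1 - \theta) a_n(p) + \theta a_{n+1}(p)$ with $\theta \in [0,1]$, we set
\[
\zeta(p,t) := r\big( (1 - \theta) \xi_n(p) + \theta \xi_{n+1}(p) \big).
\]
These formulas are continuous on finitely many closed sets which cover $P \times [0,1]$, and they agree on the intersections. We have $\Vert \zeta(p,t) - \xi_n(p) \Vert \leq e$ and $\Vert \xi_n(p) - \xi(p) \Vert \leq a_n(p) \leq t u(p)$. We also have
\[
f(\zeta(p,t)) \leq f(\xi_{n+1}(p)) + e = f(\xi(p)) - c a_{n+1}(p) + e \leq f(\xi(p)) - c t u(p) + e .
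\]
Finally $t u(p) = 0$ forces $n = 0$ and $\theta = 0$. This proves $(B_k)$.

\subsection{Third step: $(A_0)$ holds, and $(B_{k-1})$ implies $(A_k)$.}
Let $k \geq 0$, and assume $(B_{k-1})$ if $k \geq 1$. Let $c$ and $e$ be given. We fix $c' \in (c,1)$ and we set $\epsilon := (c' - c)/4 < 1/4$.
\vskip1mm
\emph{Choice of a cover.} By (ii), for each $x \in V$ there exist points $y_x \in V$ with $\rho_x := \Vert y_x - x \Vert > 0$ arbitrarily small and
\begin{equation}\label{eq43}
f(y_x) \leq f(x) - c' \rho_x .
\end{equation}
We set $B_x := B[x, (2k+3)\rho_x]$, and we choose $y_x$ so close to $x$ that $(2k+3)\rho_x < d(x)$, that $B_x \subset O \cap O_x$, and that the oscillations of $r$ and $f \circ r$ on $B_x$ are at most $e$. By (i) we can also require that
\begin{equation}\label{eq44}
\Vert r_x(w) - w \Vert \leq \epsilon \rho_x, \qquad f(r_x(w)) \leq \sum_j t_j f(w_j) + \epsilon \rho_x
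\end{equation}
for all convex combinations $w = \sum_j t_j w_j$ of points of $V \cap B_x$.

Since $V$ is paracompact, there exist a locally finite partition of unity $(\theta_i)$ on $V$ and points $x_i \in V$ such that, with $\rho_i := \rho_{x_i}$,
\[
\emptyset \neq U_i := \{ \theta_i > 0 \} \subset \{ z \in V : \Vert z - x_i \Vert < \epsilon \rho_i,\ |f(z) - f(x_i)| < \epsilon \rho_i \}.
\]
Let $N$ be the nerve of $(U_i)$. For a simplex $\sigma$ of $N$, let $U_\sigma \neq \emptyset$ be the intersection of the $U_i$ over the vertices $i$ of $\sigma$. Let $\rho_\sigma^-$ and $\rho_\sigma^+$ be the smallest and the largest of the corresponding $\rho_i$. Their ratio is not controlled. For $w \in V$ we set
\[
E_\sigma(w) := f(w) + \sup_{z \in U_\sigma} \big( c \Vert w - z \Vert - f(z) \big).
\]
The supremum is a finite, convex and $c$-Lipschitzian function of $w \in X$. If $\sigma'$ is a face of $\sigma$, then $U_\sigma \subset U_{\sigma'}$, $E_\sigma \leq E_{\sigma'}$, $\rho_\sigma^- \leq \rho_{\sigma'}^-$ and $\rho_\sigma^+ \geq \rho_{\sigma'}^+$.
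\vskip1mm
\emph{A mapping on the $k$-skeleton.} We build a continuous mapping $\omega$ from the $k$-skeleton of $N$ into $V$ such that, for each simplex $\sigma$ of dimension $j \leq k$,
\begin{equation}\label{eq45}
E_\sigma(w) < - \epsilon \rho_\sigma^- \quad {\rm and} \quad \Vert w - z \Vert \leq (2j+2) \rho_\sigma^+ \qquad (w \in \omega(\sigma),\ z \in U_\sigma).
\end{equation}
At a vertex $i$ we set $\omega(i) := y_{x_i}$. Then $\Vert \omega(i) - z \Vert \leq (1 + \epsilon) \rho_i$ for $z \in U_i$, and (\ref{eq43}) gives
\[
E_{i}(\omega(i)) \leq (-c' + c(1+\epsilon) + \epsilon)\rho_i \leq -2\epsilon \rho_i .
\]

Let $\sigma$ have dimension $j \in \{1, \dots, k\}$, with $\omega$ already defined on $\partial \sigma$. We write $\rho := \rho_\sigma^+$ and $x := x_i$, where $i$ is a vertex of $\sigma$ such that $\rho_i = \rho$. By (\ref{eq45}) for the faces of $\sigma$, we have
\[
E_\sigma(\omega(p)) < -\epsilon \rho_\sigma^-, \qquad \Vert \omega(p) - z \Vert \leq 2j\rho \qquad (p \in \partial\sigma,\ z \in U_\sigma).
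\]
In particular $\Vert \omega(p) - x \Vert \leq (2k+1)\rho$, and so $d(\omega(p)) > \rho$. Since $\partial \sigma$ is compact, we can choose $e' \in (0, \rho/2)$ such that $E_\sigma \circ \omega + 2e' < -\epsilon \rho_\sigma^-$ on $\partial\sigma$.

We apply $(B_{k-1})$ to the restriction of $\omega$ to $\partial\sigma$, with the constants $c'$, $e'$ and with $u := \rho$. We obtain a homotopy $\zeta$ which starts from this restriction and satisfies
\begin{equation}\label{eq46}
E_\sigma(\zeta(p,t)) \leq E_\sigma(\omega(p)) - c' t \rho + e' + c(t\rho + e') < -\epsilon \rho_\sigma^- - 4 \epsilon t \rho .
\end{equation}
Moreover $\Vert \zeta(p,t) - z \Vert \leq (2j + \frac32) \rho$ for $z \in U_\sigma$, so that $\zeta$ takes its values in $V \cap B_x$. We fix $p_0 \in \partial\sigma$ and we continue with the homotopy
\[
\zeta'(p,t) := r_x \big( (1-t) \zeta(p,1) + t \zeta(p_0,1) \big),
\]
which joins $\zeta(\cdot,1)$ to a constant. By (\ref{eq44}) we have $\Vert \zeta'(p,t) - z \Vert \leq (2j+2)\rho$ for $z \in U_\sigma$. By (\ref{eq44}), the properties of the supremum in $E_\sigma$, and (\ref{eq46}),
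\[
E_\sigma(\zeta'(p,t)) \leq (1-t) E_\sigma(\zeta(p,1)) + t E_\sigma(\zeta(p_0,1)) + 2 \epsilon \rho < -\epsilon \rho_\sigma^- .
\]
Thus $\zeta$ followed by $\zeta'$ contracts $\omega|_{\partial\sigma}$ within the set of the points $w \in V$ which satisfy the inequalities (\ref{eq45}). This provides the extension of $\omega$ to $\sigma$.
\vskip1mm
\emph{Conclusion.} We set $\beta(z) := \epsilon \min \{ \rho_i : z \in U_i \}$. This function is locally bounded away from $0$, because $(U_i)$ is locally finite. Let $\xi : P \to V$ be continuous. The mapping $p \mapsto (\theta_i(\xi(p)))_i$ sends $P$ continuously into a finite subcomplex of $N$. Let $\kappa$ be a simplicial approximation of it. Then $\kappa$ takes its values in the $k$-skeleton, and $\kappa(p)$ belongs to the simplex spanned by $\{ i : \xi(p) \in U_i \}$.

We set $\eta := \omega \circ \kappa$. If $\sigma$ is the smallest simplex which contains $\kappa(p)$, then $\xi(p) \in U_\sigma$. The first inequality of (\ref{eq45}) gives (\ref{eq41}). The second one shows that $\xi(p)$ and $\eta(p)$ belong to the same ball $B_{x_i}$, where $i$ is a vertex of $\sigma$ with $\rho_i = \rho_\sigma^+$. This proves $(A_k)$.
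\vskip1mm
By induction, $(B_k)$ is now established for every $k$.

\subsection{Fourth step: complexes of arbitrary dimension.}
The cover of the third step depends on $k$, so a further argument is needed.

\begin{lemma}\label{lem41}
Let $N$ be a simplicial complex, let $c \in (0,1)$, and let $\xi : N \to V$ and $s : N \to (0,+\infty)$ be continuous with $s < d \circ \xi$. Then there exists a continuous $\eta : N \to V$ such that $\Vert \eta - \xi \Vert < s$ and $f \circ \eta < f \circ \xi - cs$ on $N$.
\end{lemma}

\begin{proof}
We choose $c' \in (c,1)$ and $\epsilon \in (0,1)$ such that $c'(1-\epsilon) - \epsilon \geq c$, and we set $J := [0, 1-\epsilon]$. By induction on the dimension of the simplices $\sigma$, we define compatible continuous mappings $\zeta : \sigma \times J \to V$ such that $\zeta(p,0) = \xi(p)$ and
\begin{equation}\label{eq47}
\Vert \zeta(p,t) - \xi(p) \Vert < (t + \epsilon) s(p), \qquad f(\zeta(p,t)) < f(\xi(p)) - (c't - \epsilon) s(p).
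\end{equation}
Then $\eta := \zeta(\cdot, 1-\epsilon)$ has the required properties.

Suppose that $\zeta$ is defined on $Q := (\sigma \times \{0\}) \cup (\partial\sigma \times J)$; for a vertex, $\partial\sigma$ is empty. Since $Q$ is a retract of $\sigma \times J$, there is a continuous extension $\tilde\zeta : \sigma \times J \to V$. It satisfies (\ref{eq47}) on a neighborhood of $Q$, hence on $U \times J$ for some open neighborhood $U$ of $\partial\sigma$ in $\sigma$. Let $\chi : \sigma \to [0,1]$ be continuous, equal to $1$ on $\partial\sigma$ and to $0$ outside $U$. We set
\[
\xi'(p,t) := \tilde\zeta(p, \chi(p) t), \qquad u(p,t) := (1 - \chi(p))\, t\, s(p).
\]
On the whole of $\sigma \times J$, the mapping $\xi'$ satisfies (\ref{eq47}) with $\chi(p)t$ in place of $t$ in the right-hand sides. In particular
\[
d(\xi'(p,t)) > (1 - \chi(p)t - \epsilon) s(p) \geq u(p,t).
\]
We apply $(B_{1 + \dim\sigma})$ to $\xi'$ and $u$ on the polyhedron $\sigma \times J$, with the constants $c'$ and $e$, and we call $\zeta$ the final mapping of the homotopy. Then
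\[
\Vert \zeta - \xi' \Vert \leq u + e, \qquad f \circ \zeta \leq f \circ \xi' - c'u + e .
\]
The inequalities for $\xi'$ are strict on a compact set, so (\ref{eq47}) holds when $e$ is small enough. On $Q$ we have $u = 0$, hence $\zeta = \xi' = \tilde\zeta$. So $\zeta$ extends the given mapping.
\end{proof}

\subsection{Fifth step: the construction of $H$.}
Let $c < c' < 1$, and let $\epsilon \in (0,1/2)$ satisfy $c'(1-2\epsilon)(1-\epsilon) - \epsilon \geq c$. The set $D := \{ (x,t) : x \in V,\ 0 < t < d(x) \}$ is open in $V \times \R$, which is a retract of $O \times \R$. So $D$ is an ANR. We cover it by open sets in each of which any two points $(x,t)$, $(x',t')$ satisfy
\[
\Vert x - x' \Vert + |f(x) - f(x')| + |t - t'| < \epsilon t .
\]
Theorem \ref{th23} (c) provides $N$, $\kappa : D \to N$ and $\nu = (\xi, \tau) : N \to D$. Let $\eta$ be given by Lemma \ref{lem41} for $\xi$, $s := (1 - 2\epsilon)\tau$ and $c'$. On $D$ we set $H := \eta \circ \kappa$. Then
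\begin{align*}
\Vert H(x,t) - x \Vert &\leq (1 - 2\epsilon)(1 + \epsilon) t + \epsilon t \leq t,\\
f(H(x,t)) &\leq f(x) + \epsilon t - c'(1 - 2\epsilon)(1 - \epsilon) t \leq f(x) - ct .
\end{align*}
By the first inequality, $H$ extends continuously by $H(x,0) := x$. Theorem \ref{th31} is proved.

\begin{remark}
The extension over the successive skeleta of a nerve is the method of Michael's finite-dimensional selection theorem \cite{Mi}. There, the possibility of contracting small spheres is an assumption. Here it is supplied by the preceding stage of the induction.
\end{remark}

\section{Proof of Theorem \ref{th32}}
We endow $X \times Y$ with the norm $\Vert x \Vert + b \Vert y \Vert$. We set $f(x,y) := \dist(G(x) - y, C)$ on $\Omega \times Y$, and we consider the open set $V := \{ f > 0 \}$.

\subsection{First step: the assumptions of Theorem \ref{th31}.}
Let $(x,y) \in V$. The function $f(x',y')$ differs by $o(\Vert x' - x \Vert)$ from the convex function
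\[
(x',y') \mapsto \dist\big(G(x) + DG(x).(x' - x) - y', C\big).
\]
Hence $(V,f)$ is convex to first order at $(x,y)$.

Let $z := G(x) - y$ and $z' \in C$. By (ii) there exists $v$ such that $z + DG(x).v \in z' + C \subset C$ and $\Vert v \Vert \leq a \Vert z' - z \Vert$. Since $z \notin C$, we have $v \neq 0$. The convexity of $\dist(\cdot, C)$ gives $f(x + tv, y) \leq (1-t) f(x,y) + o(t)$ as $t \downarrow 0$. Therefore
\[
|\nabla f|(x,y) \geq \frac{f(x,y)}{a \Vert z' - z \Vert}.
\]
Taking the supremum over $z' \in C$, we obtain $|\nabla f| \geq 1/a$ on $V$.

\subsection{Second step: a continuous correction.}
We set $c := 1/b$ and we fix $c' \in (c, 1/a)$. Let $H$ be given by Theorem \ref{th31} for the constant $c'$. We define $\tau := \frac12 \min\{1, d_V\}$ on $V$ and $\tau := 0$ on the rest of $\Omega \times Y$. This function is continuous, and it vanishes exactly where $f$ does.

For $(x,y) \in V$ we write $(x',y') := H((x,y), \tau(x,y))$ and we set $S(x,y) := x'$. Outside $V$ we set $S(x,y) := x$. Since $\Vert S(x,y) - x \Vert \leq \tau(x,y)$, the mapping $S : \Omega \times Y \to \Omega$ is continuous. On $V$ we have
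\[
f(x',y) \leq f(x',y') + \Vert y' - y \Vert \leq f(x,y) - c'\tau(x,y) + c \big( \tau(x,y) - \Vert x' - x \Vert \big).
\]
Consequently, on the whole of $\Omega \times Y$,
\begin{equation}\label{eq51}
f(S(x,y), y) + c \Vert S(x,y) - x \Vert + (c' - c)\tau(x,y) \leq f(x,y).
\end{equation}

\subsection{Third step: the iteration.}
For $(x,y) \in W$ we set $x_0 := x$ and $x_{n+1} := S(x_n, y)$. Each $x_n$ is a continuous function of $(x,y)$. Summing (\ref{eq51}), we see that $\tau(x_n,y) \to 0$ and that $(x_n)$ converges to a point $\Psi(x,y)$ which satisfies
\begin{equation}\label{eq52}
\Vert \Psi(x,y) - x_n \Vert \leq b f(x_n, y) \qquad (n \in \N).
\end{equation}
For $n = 0$ this is (b), and it shows that $\Psi(x,y) \in \Omega$. By continuity $\tau(\Psi(x,y), y) = 0$, which gives (a) and $f(x_n,y) \to 0$.

The right-hand side of (\ref{eq52}) is continuous in $(x,y)$. So the oscillation of $\Psi$ at the point $(x,y)$ is at most $2b f(x_n,y)$ for every $n$, and it is therefore zero. Theorem \ref{th32} is proved.

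\section{Proof of Theorem \ref{th33}}
We use Theorem \ref{th31} a second time, now on the feasible set. Let $f$ be the restriction of $-\phi$ to ${\mathcal F}$.

\subsection{First step: $({\mathcal F}, f)$ is convex to first order.}
Let $x \in {\mathcal F}$. We take an open neighborhood $U \subset \Omega$ of $x$ as in (ii), on which $g_i > 0$ for all $i \notin I(x)$. Then ${\mathcal F} \cap U = \{ w \in U : G_x(w) \in C_x \}$. We apply Theorem \ref{th32} on $U$ and we set $r_x := \Psi(\cdot, 0)$. This mapping is continuous on an open neighborhood of $x$, takes its values in ${\mathcal F}$, and satisfies
\begin{equation}\label{eq61}
\Vert r_x(w) - w \Vert \leq b \dist(G_x(w), C_x).
\end{equation}
In particular it fixes the feasible points.

Let $w = \sum_j t_j w_j$ be a convex combination of points of ${\mathcal F} \cap B[x,\rho]$. The differentiability of $G_x$ at $x$ gives $G_x(w) = \sum_j t_j G_x(w_j) + o(\rho)$, uniformly over these combinations. The sum belongs to $C_x$, so $\Vert r_x(w) - w \Vert = o(\rho)$. The differentiability of $\phi$ at $x$ then gives $\phi(r_x(w)) = \sum_j t_j \phi(w_j) + o(\rho)$, as required.

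\subsection{Second step: a feasible point with a small slope.}
We may suppose that $\epsilon \leq \epsilon_0$. Let $V := \{ x \in {\mathcal F} : |\phi(x) - \ell| < \epsilon \}$, and assume that $|\nabla f| \geq \epsilon$ on $V$. Theorem \ref{th31} provides $H$, with $c := \epsilon/2$. Let $\tau := \frac12 \min\{1, d_V\}$ on $V$. The homotopy $(x,s) \mapsto H(x, s\tau(x))$, $s \in [0,1]$, extends continuously to ${\mathcal F}$ by leaving the points of ${\mathcal F} \setminus V$ fixed. Let $T$ be its final mapping. By (iv), the family ${\mathcal K}$ is stable under $T$.

For $x \in V$, the iterates $x_n := T^n(x)$ stay in $V$ and satisfy
\[
\Vert x_{n+1} - x_n \Vert \leq \tau(x_n), \qquad \phi(x_{n+1}) \geq \phi(x_n) + c\tau(x_n).
\]
Hence $\sum_n \tau(x_n) < +\infty$, and $(x_n)$ converges to a point of the closed set $\overline{V} \setminus V$. This point belongs to ${\mathcal F}$ by (i). Since $\phi(x_n)$ increases, its limit is $\ell + \epsilon$.

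We choose $K \in {\mathcal K}$ with $\min_K \phi > \ell - \epsilon$. The points of $K \setminus V$ are fixed by $T$ and satisfy $\phi \geq \ell + \epsilon$. So the increasing relatively open sets $\{ \phi \circ T^n > \ell \}$ cover $K$, and $\min_{T^n(K)} \phi > \ell$ for some $n$. This contradicts the definition of $\ell$. Therefore there exists $x \in {\mathcal F}$ which satisfies (a) and $|\nabla f|(x) < \epsilon$.

\subsection{The proof of (b) and (c).}
For this point $x$ we have $\phi(z) - \phi(x) \leq \epsilon \Vert z - x \Vert$ for all feasible $z$ close to $x$. Let $v \in X$, and take $z := r_x(x + tv)$ with $t \downarrow 0$. Since $G_x(x) = 0$, (\ref{eq61}) gives
\[
\Vert z - x - tv \Vert \leq b t \dist(DG_x(x).v, C_x) + o(t).
\]
With $\Lambda := b(\epsilon + \Vert D\phi(x) \Vert)$, we deduce that
\[
D\phi(x).v \leq \epsilon \Vert v \Vert + \Lambda \dist(DG_x(x).v, C_x) \qquad (v \in X).
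\]
Both terms on the right are continuous and sublinear. By the sum and chain rules of convex analysis, $D\phi(x) = x^* + y^* \circ DG_x(x)$, where $\Vert x^* \Vert \leq \epsilon$ and $y^*$ is a continuous linear functional such that $y^* \leq \Lambda \dist(\cdot, C_x)$. In particular $y^* \leq 0$ on $C_x$. We write $-y^* = ((\lambda^i)_{i \in I(x)}, \mu)$, and we set $\lambda^i := 0$ for $i \notin I(x)$. The $\lambda^i$ are nonnegative, and (b) and (c) hold. Theorem \ref{th33} is proved.

\section{Proof of Theorem \ref{th34}}
The assertions are local, so we may suppose that $h$ is $a$-regular on $\Omega$ for the Euclidean norms. Theorem \ref{th32} provides a retraction $r := \Psi(\cdot,0)$ of an open neighborhood of $M$ onto $M$ such that
\begin{equation}\label{eq71}
|r(w) - w| \leq 2a |h(w)|.
\end{equation}
In particular $M$ is a locally compact ANR. We set $\epsilon := 1/(56a)$.

We call a compact set $K \subset M$ \emph{flat at $x_0 \in K$} when, for some ball $B[x_0,\delta] \subset \Omega$ which contains $K$, with $\delta > 0$,
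\begin{equation}\label{eq72}
|h(w) - Dh(x_0).(w - z)| \leq \epsilon |w - z| \qquad (w \in B[x_0,\delta],\ z \in K).
\end{equation}
For every $x_0 \in M$, the set $\{x_0\}$ is flat at $x_0$.

\subsection{First step: existence of flat pieces.}
\emph{Every nonempty locally compact set $S \subset M$ contains a point $x_0$ such that $S \cap B[x_0,\delta]$ is flat at $x_0$ for some $\delta > 0$.}

Let $\epsilon' := \epsilon/5$. For $j \geq 1$, let $S_j$ be the set of the $z \in S$ such that $B[z, 2/j] \subset \Omega$ and $|h(z+v) - Dh(z).v| \leq \epsilon' |v|$ whenever $|v| \leq 2/j$. These sets cover $S$. By Baire's theorem there exist $j$, $x_0 \in S_j$ and $\delta \in (0, 1/(2j)]$ such that $S \cap B(x_0, 2\delta) \subset \overline{S_j}$ and $S \cap B[x_0,\delta]$ is compact.

Let $A := Dh(x_0)$, $z \in S_j \cap B(x_0,2\delta)$ and $|v| = 1/j$. Since $h(z) = 0$, the three vectors
\[
h(z+v) - Dh(z).v, \qquad h(z+v) - A(z + v - x_0), \qquad A(z - x_0)
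\]
have norms at most $\epsilon'/j$, $2\epsilon'/j$ and $\epsilon'/j$. Hence $\Vert Dh(z) - A \Vert \leq 4\epsilon'$, and (\ref{eq72}) holds for this $z$. By density and continuity it holds for all $z \in S \cap B[x_0,\delta]$.

\subsection{Second step: comparison with a vector space.}
Let $K$ be flat at $x_0$. We translate $x_0$ to $0$, and we set $A := Dh(0)$ and $L := {\rm Ker}\, A$, so that $\dim L = k$. Let $\pi$ be the orthogonal projection onto $L$, and let $A^+ : \R^q \to L^\perp$ be the right inverse of $A$. We have $\Vert A^+ \Vert \leq a$ and $v = \pi v + A^+ A v$ for all $v$. For $x \in M \cap B[0,\delta]$ and $z \in K$, (\ref{eq72}) gives
\begin{equation}\label{eq73}
|A(x - z)| \leq \epsilon |x - z|, \qquad {\rm hence} \qquad |x - z| \leq 2 |\pi x - \pi z| .
\end{equation}
So $\pi z \mapsto Az$ is well defined and $2\epsilon$-Lipschitzian on $\pi(K)$. By Kirszbraun's theorem it has a $2\epsilon$-Lipschitzian extension $\gamma : L \to \R^q$. We set $\Gamma(u) := u + A^+ \gamma(u)$. Then $\pi \Gamma(u) = u$ and, for $z \in K$,
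\begin{equation}\label{eq74}
|\Gamma(u) - z| \leq 2 |u - \pi z|, \qquad |A(\Gamma(u) - z)| \leq 2\epsilon |u - \pi z| .
\end{equation}
For $x \in M$ and $u \in L$ close to $0$, and for $t \in [0,1]$, we define the points of $M$
\[
s(u) := r(\Gamma(u)), \qquad \Theta(x,u,t) := r\big( (1-t)x + t\Gamma(u) \big).
\]
Thus $\Theta(x,u,0) = x$ and $\Theta(x,u,1) = s(u)$. By (\ref{eq72}) and (\ref{eq74}) we have $|h(\Gamma(u))| \leq 4\epsilon |u - \pi z|$ for all $z \in K$. With (\ref{eq71}) this gives
\begin{equation}\label{eq75}
|\pi s(u) - u| \leq \tfrac17 \dist(u, \pi(K)).
\end{equation}
In particular,
\begin{equation}\label{eq76}
s(u) \in K \Longrightarrow \pi s(u) = u .
\end{equation}

Now let $z \in K$ be nearest to $x$, and set $\Delta := |x - z| + |u - \pi x| \geq |u - \pi z|$. By (\ref{eq73}) and (\ref{eq74}), each point $w$ of the segment $[x, \Gamma(u)]$ satisfies $|w - z| \leq 2\Delta$ and $|A(w - z)| \leq 2\epsilon\Delta$. As above, it follows that $|r(w) - w| \leq \Delta/7$. We also have $|w - x| \leq |\Gamma(u) - x| \leq |u - \pi x| + 3a\epsilon\Delta$. Since $\frac17 + \frac3{56} < \frac14$, we obtain
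\begin{equation}\label{eq77}
|\Theta(x,u,t) - x| \leq 2|u - \pi x| + \tfrac14 \dist(x,K).
\end{equation}

\subsection{The proof of (a).}
We first take $K = \{x_0\}$, with $x_0 \in M$ arbitrary and translated to $0$. By (\ref{eq73}) and (\ref{eq75}), $\pi$ and $s$ are, near $0$, mappings between the pairs $(M, M \setminus \{0\})$ and $(L, L \setminus \{0\})$. By (\ref{eq75}), the linear homotopy from $u$ to $\pi s(u)$ avoids $0$ when $u \neq 0$. By (\ref{eq77}), the homotopy $\Theta(x, \pi x, t)$ from $x$ to $s(\pi x)$ avoids $0$ when $x \neq 0$. By excision, $\pi$ and $s$ induce inverse isomorphisms of the local homology groups. So $M$ is a homology $k$-manifold.

Next we apply the first step to a nonempty open subset $S$ of $M$. We obtain a flat set $K$ which is a neighborhood in $M$ of a point $x_0 \in S$, again translated to $0$. By (\ref{eq73}), $\pi$ is a homeomorphism from $K$ onto $\pi(K)$. For small $u$ we have $s(u) \in K$, so $\pi(K)$ is a neighborhood of $0$ in $L$ by (\ref{eq76}). Hence $M$ is a $k$-manifold near $x_0$, and (a) is proved.

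\subsection{The proof of (b) and (c).}
For $k \leq 2$, (b) follows from (a) and Theorem \ref{th24}. Let $k \geq 5$. Let $S$ be the set of the points near which $M$ is not a $k$-manifold; it is closed in $M$. Suppose that $S \neq \emptyset$. The first step gives a set $K = S \cap B[x_0,\delta]$ which is flat at a point $x_0 \in S$, and we translate $x_0$ to $0$. Let $M_0 \subset B(0,\delta)$ be an open neighborhood of $0$ in $M$, so small that $\Theta(x,u,t)$ is defined for all $x \in M_0$ and all $u$ close to $\pi x$. The set $M_0 \setminus K$ is a $k$-manifold. We show that $M_0$ has the disjoint disks property.

Let $\xi_1, \xi_2$ be continuous mappings of the closed disk $P$ into $M_0$, and let $e > 0$ be small. Since $\dim L \geq 5$, there exist continuous mappings $u_1, u_2 : P \to L$ with disjoint images and $|u_i - \pi \xi_i| \leq e$. Let $\chi : \R_+ \to [0,1]$ be continuous, equal to $1$ on $[0,3e]$ and to $0$ on $[4e, +\infty)$. We set
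\[
\eta_i(p) := \Theta\big( \xi_i(p), u_i(p), \chi(\dist(\xi_i(p), K)) \big).
\]
By (\ref{eq77}) we have $|\eta_i - \xi_i| \leq 3e$, so $\eta_i$ takes its values in $M_0$ when $e$ is small. If $\dist(\xi_i(p), K) > 3e$, then (\ref{eq77}) gives $|\eta_i(p) - \xi_i(p)| < \dist(\xi_i(p), K)$, and $\eta_i(p) \notin K$. Hence $\eta_i(p) \in K$ implies $\eta_i(p) = s(u_i(p))$, and then $\pi \eta_i(p) = u_i(p)$ by (\ref{eq76}). Consequently the compact set $\eta_1(P) \cap \eta_2(P)$ does not meet $K$.

Let $Q$ be a compact neighborhood of this set in the manifold $M_0 \setminus K$. We choose compact polyhedra $P_i$ with $\eta_i^{-1}(Q) \subset P_i \subset \eta_i^{-1}(M_0 \setminus K)$. By general position in a manifold of dimension at least $5$, the restrictions $\eta_i|_{P_i}$ have arbitrarily close approximations with disjoint images. Using Tietze's theorem and the retraction $r$, we extend them to arbitrarily close approximations $\eta_i' : P \to M_0$ of the $\eta_i$. By compactness, when these are close enough, an equality $\eta_1'(p_1) = \eta_2'(p_2)$ forces $\eta_i(p_i) \in Q$, and so $p_i \in P_i$, for $i = 1,2$. This is impossible. Thus $\eta_1'$ and $\eta_2'$ have disjoint images.

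By (a) and Theorem \ref{th24}, $M_0$ is a topological $k$-manifold. This contradicts $0 \in S$, and (b) is proved. Finally (c) follows from (b), applied to the mapping $(x,t) \mapsto h(x)$ on $\Omega \times \R^2$. Theorem \ref{th34} is proved.

\begin{remark}
The restriction on $k$ comes only from the last step, which relies on the disjoint disks property. We do not settle whether $M$ itself is always a manifold when $k \in \{3,4\}$.
\end{remark}

\end{document}
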